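\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sl}{\mathcal S_\lambda}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\benv}{\overleftarrow{\operatorname{env}}}
\newcommand{\bprox}{\overleftarrow{\operatorname{P}}}

\begin{document}

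\title{\sffamily The cost of evaluating generalized Bregman distances,\\
envelopes and proximity operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A generalized Bregman distance is built from a maximally monotone operator and a freely chosen member of its Fitzpatrick family. For a gradient, one choice gives the classical Bregman distance, which is cheap to evaluate. We show that for general operators no choice is cheap. For operators on $\RR^n$ with a $\lambda$-Lipschitz reflected resolvent, $\lambda\le 1/2$, accurate evaluation of the most favourable distance takes $\exp(\Theta(\lambda^4n))$ oracle calls, up to factors polynomial in the inverse accuracy. The lower bound also covers left envelopes and proximity operators, and it holds even if a single call solves an arbitrary monotone inclusion. The upper bound is attained by a new representative function. We then construct polynomial-time operators for which approximating any generalized Bregman distance is at least as hard as factoring integers, and others for which, unconditionally, no representative function has a semidefinite description of polynomial size.
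\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 90C60; Secondary 68Q17, 90C22, 90C25.

\noindent{\bfseries Keywords:}
Fitzpatrick function, generalized Bregman distance, maximally monotone operator, oracle complexity, proximity operator, representative function, semidefinite lift.
}

\section{Introduction}

Throughout, $X=\RR^n$ with $n\ge4$ carries the Euclidean norm and is identified with its dual. The letters $c$ and $C$ denote positive absolute constants, and $t_+:=\max\{t,0\}$.

In 1988, Fitzpatrick \cite{Fit88} showed that every maximally monotone operator $S$ can be encoded by a convex function. A lower semicontinuous convex function $h\colon X\times X\to\left]-\infty,+\infty\right]$ \emph{represents} $S$ when $h(x,v)\ge\scal{x}{v}$ everywhere, with equality precisely on the graph $\mathcal G(S)$. These functions form the family $\HH(S)$, studied by Burachik and Svaiter \cite{BS02}, whose least element is
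\begin{equation}\label{e:F}
F_S(x,v):=\scal{x}{v}+\sup_{(y,y^*)\in\mathcal G(S)}\scal{x-y}{y^*-v}.
\end{equation}

In 2018, Burachik and Mart\'inez-Legaz \cite{BML18} attached to each $h\in\HH(S)$ a \emph{generalized Bregman distance} (GBD). For single-valued $S$, it reads
\begin{equation}
\D^h(x,y):=h(x,Sy)-\scal{x}{Sy}.
\end{equation}
The distance of Bregman \cite{Bre67} is the case $S=\nabla f$, $h=f\oplus f^*$. Burachik, Dao and Lindstrom \cite{BDL21a,BDL21b} went on to develop the corresponding envelopes and proximity operators, whose left versions are
\begin{equation}
\benv^h_{\gamma,\theta}(y):=\inf_{x\in X}\Big(\theta(x)+\frac1\gamma\D^h(x,y)\Big),\qquad
\bprox^h_{\gamma,\theta}(y):=\operatorname*{argmin}_{x\in X}\Big(\theta(x)+\frac1\gamma\D^h(x,y)\Big).
\end{equation}
They end \cite{BDL21b} by asking whether this framework contains useful new algorithms, and whether some new GBDs are computationally preferable to Bregman distances.

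Behind both questions lies a more basic one. \emph{If $S$ is easy to evaluate, is at least one member of $\HH(S)$ easy to evaluate?} Positive answers are known for operators with special structure. There are closed forms \cite{BMS06,BDL21a}, computable Fitzpatrick losses in machine learning \cite{RCDB24}, and a calculus of conic representations due to Juditsky and Nemirovski \cite{JN22}. For general operators there are cheap substitutes, such as Carlier's lower bound \cite{Car23} and the line-integral divergences of \cite{VB26}, but these need not come from a convex representative.

Showing that the nonconcave maximization in \eqref{e:F} is difficult would not settle the matter. For a gradient, the Bregman distance is easy to compute however hard $F_S$ may be. A negative answer has to exclude every way of selecting $h$ from $S$. We give such an answer, and we determine the order of the exponent in the cost of the best selection.

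\subsection*{Outline and contributions}

Section~\ref{s:pre} introduces the class $\Sl$ of operators with a $\lambda$-Lipschitz reflected resolvent, and an oracle that solves any inclusion $0\in Sx+Ax$ in one call. For small $\lambda$, the members of $\Sl$ are small Lipschitz perturbations of the identity, and two calls give $\D^{F_S}$ with relative error $\lambda^2$.

In Section~\ref{s:low}, we prove that relative error $c\lambda^2$ requires at least $c\lambda^7\exp(c\lambda^4n)-1$ calls, whichever representatives are chosen. The same holds for the left envelopes and proximity operators of quadratic functions. We also prove that, for $\lambda$ near $1$, even approximation within a large factor has exponential cost.

In Section~\ref{s:up}, we construct a representative whose distance can be evaluated with relative error $\delta$ in $C\delta^{-2}\exp(C\lambda^4n)$ calls. Polynomial cost is therefore possible exactly when $\lambda=O((\log n/n)^{1/4})$.

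Section~\ref{s:exp} dispenses with the oracle. It gives polynomial-time operators all of whose GBDs are computationally hard, and polynomial-time operators none of whose representatives has a small semidefinite description. Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

We use two concentration inequalities. If $a$ is uniform on the unit sphere of a $d$-dimensional subspace of $X$, and $\|z\|\le2$, then \cite[Lemma~2.2]{Bal97}
\begin{equation}\label{e:cap}
\mathbb P\big(|\scal{z}{a}|>\tau\big)\le2\exp(-d\tau^2/8)\qquad(\tau>0).
\end{equation}
If $Y$ is a $1$-Lipschitz function of a standard Gaussian vector and $\EE Y=0$, then $\EE\exp(tY)\le\exp(t^2/2)$ for all $t\in\RR$ \cite[Theorem~5.5]{BLM13}. Write $\exp(\kappa Y^2/2)=\EE_\zeta\exp(\sqrt\kappa\,\zeta Y)$ with an independent standard normal $\zeta$, and integrate first in $Y$. This gives
\begin{equation}\label{e:gauss}
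\EE\exp\Big(tY+\frac\kappa2Y^2\Big)\le\frac1{\sqrt{1-\kappa}}\exp\Big(\frac{t^2}{2(1-\kappa)}\Big)\qquad(0\le\kappa<1).
\end{equation}

\subsection{Representative functions in Minty coordinates}

Let $0<\lambda<1$. For a $\lambda$-Lipschitz map $N\colon X\to X$, define $S_N$ by
\[
\mathcal G(S_N):=\{(z+Nz,\,z-Nz):z\in X\},
\]
and let $\Sl$ be the set of these operators. Each $S_N$ is a strongly monotone Lipschitz bijection of $X$, and hence is maximally monotone. Its resolvent satisfies $(\Id+S_N)^{-1}(2z)=z+Nz$, so $N$ is a rescaled reflected resolvent. The map $S_N-\Id$ is $2\lambda/(1-\lambda)$-Lipschitz. The classes $\Sl$ exhaust the maximally monotone operators that are strongly monotone together with their inverses \cite{BMW12}.

For $S=S_N$ and $h\in\HH(S)$, set
\begin{equation}\label{e:G}
G_h(u,w):=h(u+w,u-w)-\|u\|^2+\|w\|^2,\qquad \rho(u,w):=\|w-Nu\|.
\end{equation}
Then
\begin{equation}\label{e:coord}
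\D^h(x,y)=G_h(u,w)\quad\text{for}\quad u=\tfrac12(x+Sy),\quad w=\tfrac12(x-Sy).
\end{equation}

\begin{lemma}\label{l:basic}
Let $S=S_N\in\Sl$ and $h\in\HH(S)$.
\begin{enumerate}
\item\label{b:low} $G_h(u,w)\ge\|w-Nz\|^2-\|u-z\|^2$ for all $z\in X$. In particular, $G_h\ge\rho^2$.
\item\label{b:F} $G_{F_S}\le\rho^2/(1-\lambda^2)$.
\item\label{b:up} If $Nz=N(-z)=w$, then $G_h(0,w)\le\|z\|^2$.
\item\label{b:rho} In the notation of \eqref{e:coord}, $\frac{1-\lambda}2\|x-y\|\le\rho(u,w)\le\frac{1+\lambda}2\|x-y\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{b:low} and \ref{b:F}: By \eqref{e:F}, $G_{F_S}(u,w)=\sup_z(\|w-Nz\|^2-\|u-z\|^2)$. This is at most $G_h(u,w)$, and at most $\sup_{t\ge0}((\rho+\lambda t)^2-t^2)=\rho^2/(1-\lambda^2)$.

\ref{b:up}: The function $G_h(\cdot,w)+\|\cdot\|^2$ is convex and equals $\|z\|^2$ at $\pm z$.

\ref{b:rho}: Write $(y,Sy)=(z+Nz,z-Nz)$. Then $u-z=w-Nz=(x-y)/2$, and so $\|Nu-Nz\|\le\lambda\|x-y\|/2$.
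\end{proof}

\subsection{The cost of an evaluation}

An algorithm has access to $S\in\Sl$ through the following oracle. In one \emph{call}, it names a maximally monotone operator $A$ and receives the unique pair $(x,Sx)$ with $0\in Sx+Ax$. Suitable choices of $A$ return a value of $S$, of $S^{-1}$, of any resolvent of $S$, or of $N$. Algorithms may be adaptive and randomized, and may perform any measurable computation between calls.

\begin{remark}[Indistinguishable operators]\label{r:same}
If a call to $S_N$ returns $(z+Nz,z-Nz)$, we say that it \emph{reveals} $z$. If $N'z=Nz$, uniqueness shows that the same call to $S_{N'}$ returns the same pair. Thus, for a fixed input and fixed random bits, the runs on $S_N$ and $S_{N'}$ coincide whenever $N'=N$ at all points revealed in the first run.
\end{remark}

\begin{definition}\label{d:eval}
Put $\theta_x:=\frac12\|\cdot-x\|^2$ and let $0<\delta<1$. An algorithm \emph{evaluates a distance, an envelope, or a proximity operator on $\Sl$ with error $\delta$} if the following holds. For every $S\in\Sl$, there is $h\in\HH(S)$ such that, on each input $(x,y)$, with probability at least $2/3$ the output is, respectively,
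\begin{enumerate}[label=(\alph*)]
\item a value between $(1-\delta)\D^h(x,y)$ and $(1+\delta)\D^h(x,y)$;
\item a value between $(1-\delta)\benv^h_{1,\theta_x}(y)$ and $(1+\delta)\benv^h_{1,\theta_x}(y)$;
\item a point within $\delta\|x-y\|$ of $\bprox^h_{1,\theta_x}(y)$.
\end{enumerate}
\end{definition}

The dependence of $h$ on $S$ is arbitrary, and $h$ may take the value $+\infty$.

\begin{example}[Bregman distances]\label{ex:Bregman}
Suppose that $S\in\Sl$ is a gradient and $\lambda\le1/2$. Its Bregman distance is $\int_0^1\scal{x-y}{S(y+t(x-y))-Sy}\,dt$. A Riemann sum gives relative error $\delta$ with $O(1/\delta)$ calls, in every dimension.
\end{example}

\begin{example}[The residual]\label{ex:res}
Two calls give $Sy$ and $Nu$, and hence $\rho^2$, which is Carlier's bound \cite{Car23}. By Lemma~\ref{l:basic}, $(1-\lambda^2)\D^{F_S}\le\rho^2\le\D^{F_S}$. So two calls evaluate a distance on $\Sl$ with error $\lambda^2$.
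\end{example}

\section{Lower bounds for the whole Fitzpatrick family}\label{s:low}

Fix a unit vector $e$, and let $\Pi$ be the projector onto the ball of radius $2$ about the origin. Until Theorem~\ref{t:factor}, we assume $0<\lambda\le1/2$ and put
\[
m:=\lceil10^6\lambda^{-2}\rceil,\qquad\eta:=1/m.
\]
Let $\mathcal F$ be the set of $\lambda$-Lipschitz functions $f\colon X\to[0,\lambda]$. Each $f\in\mathcal F$ gives an operator $S_{fe}\in\Sl$. For a unit vector $b$ and $0\le j\le m$, define $f_{j,b}\in\mathcal F$ by
\[
f_{j,b}(u):=\frac{\lambda j\eta}{24}\Big(\scal{\Pi u}{b}-\frac12\Big)_+.
\]

We will build an operator that looks like level $j$ from the two ends of a segment of length $O(\eta)$, and like level $j+1$ from its midpoint. Convexity then lets the expected output grow by only $O(\eta^2)$ per level. After $m$ levels it is $O(\eta)$, which is too small to be correct. The device of hiding a random direction goes back to Nemirovski and Yudin \cite{NY83}.

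For an orthonormal pair $(a,b)$ and $i\in\{-1,0,1\}$, put
\[
a_i:=\cos(i\eta)a-\sin(i\eta)b,\qquad b_i:=\sin(i\eta)a+\cos(i\eta)b.
\]

\begin{lemma}[Gluing three ridges]\label{l:glue}
Let $0\le j<m$, $f^0:=f_{j+1,b}$ and $f^{\pm1}:=f_{j,b_{\pm1}}$. There is $\tilde f\in\mathcal F$ such that, for each $i\in\{-1,0,1\}$,
\[
|\scal{\Pi u}{a_i}|\le\eta/10\quad\Longrightarrow\quad\tilde f(u)=f^i(u).
\]
\end{lemma}
\begin{proof}
Let $\Sigma_i:=\{u:\|u\|\le2,\ |\scal{u}{a_i}|\le\eta/10\}$. We claim that
\begin{equation}\label{e:glue}
|f^i(u)-f^k(u')|\le\lambda\|u-u'\|\qquad(u\in\Sigma_i,\ u'\in\Sigma_k).
\end{equation}
This is clear if $i=k$ or if both values vanish. Otherwise, by symmetry, we may assume $\scal{u}{b_i}>1/2$. We have $a_k=\cos(\varphi)a_i\pm\sin(\varphi)b_i$ with $\varphi\in\{\eta,2\eta\}$. Hence
\[
\|u-u'\|\ge|\scal{u}{a_k}|-\frac\eta{10}\ge\frac{\sin\eta}2-\frac\eta5\ge\frac\eta4.
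\]
The slopes of $f^i$ and $f^k$ are at most $\lambda/24$ and differ by at most $\lambda\eta/24$, while $\|b_i-b_k\|\le2\eta$. Therefore
\[
|f^i(u)-f^k(u)|\le\frac\lambda{24}\Big(\frac32\eta+4\eta\Big)\le\frac{22\lambda}{24}\|u-u'\|.
\]
As $f^k$ is $(\lambda/24)$-Lipschitz, \eqref{e:glue} follows.

The three restrictions $f^i|_{\Sigma_i}$ thus define a single $\lambda$-Lipschitz function $f$ on $\Sigma:=\bigcup_i\Sigma_i$. Take $\tilde f(u):=\min\{\lambda,\ \inf_{z\in\Sigma}(f(z)+\lambda\|\Pi u-z\|)\}$.
\end{proof}

\begin{proposition}[Semiconvex surrogates]\label{p:core}
Suppose that each $f\in\mathcal F$ is assigned a function $g_f\colon X\to\RR$ such that
\begin{equation}\label{e:sur}
g_f+2\|\cdot\|^2\text{ is convex}\qquad\text{and}\qquad f^2/12\le g_f\le8f^2.
\end{equation}
Suppose that an algorithm, for every $f\in\mathcal F$ and input $u$, makes at most $T$ calls to $S_{fe}$ and outputs $Y\in[0,8\lambda^2]$ with $\EE|Y-g_f(u)|\le\eta^2$. Then
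\[
T>\frac{\eta^2}2\exp\Big(\frac{(n-1)\eta^2}{800}\Big).
\]
\end{proposition}
\begin{proof}
Assume the contrary, so that $p:=2T\exp(-(n-1)\eta^2/800)\le\eta^2$. Write $\overline Y(f,u)$ for the expected output. For $0\le j\le m$, put $r_j:=2\cos^j\eta$, which lies in $[2-\eta,2]$, and
\[
\Psi_j:=\EE_b\,\overline Y(f_{j,b},r_jb),
\]
where $b$ is uniform on the unit sphere. Since $f_{0,b}=0$ and $f_{m,b}(r_mb)\ge\lambda/24$,
\begin{equation}\label{e:ends}
\Psi_0\le\eta^2\qquad\text{and}\qquad\Psi_m\ge\frac{\lambda^2}{6912}-\eta^2.
\end{equation}

Fix $j<m$. Let $(a,b)$ be a uniformly random orthonormal pair, and let $\tilde f$ be given by Lemma~\ref{l:glue}. Set $u_0:=r_{j+1}b$ and $u_{\pm1}:=r_jb_{\pm1}=u_0\pm r_j\sin(\eta)a$. By \eqref{e:sur},
\[
g_{\tilde f}(u_0)\le\tfrac12g_{\tilde f}(u_1)+\tfrac12g_{\tilde f}(u_{-1})+8\eta^2,
\]
and consequently
\begin{equation}\label{e:mid}
\overline Y(\tilde f,u_0)\le\tfrac12\overline Y(\tilde f,u_1)+\tfrac12\overline Y(\tilde f,u_{-1})+10\eta^2.
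\end{equation}

For each $i$, the pair $(a_i,b_i)$ is again uniformly distributed. Condition on $b_i$ and on the random bits. This fixes $f^i$, $u_i$, and the run on $S_{f^ie}$ with input $u_i$, while $a_i$ is uniform on the unit sphere of $b_i^\perp$. By \eqref{e:cap}, with probability at least $1-p$, every point $z$ revealed in this run satisfies $|\scal{\Pi z}{a_i}|\le\eta/10$. In that event, Lemma~\ref{l:glue} and Remark~\ref{r:same} show that the run on $S_{\tilde fe}$ has the same output. All outputs lie in $[0,2]$, so
\[
|\EE\,\overline Y(\tilde f,u_0)-\Psi_{j+1}|\le2p\qquad\text{and}\qquad
|\EE\,\overline Y(\tilde f,u_{\pm1})-\Psi_j|\le2p.
\]
Averaging \eqref{e:mid} yields $\Psi_{j+1}\le\Psi_j+14\eta^2$. We sum over $j$ and use \eqref{e:ends} to obtain
\[
\frac{\lambda^2}{6912}\le14\eta+2\eta^2\le16\eta\le\frac{16\lambda^2}{10^6},
\]
which is false.
\end{proof}

\begin{theorem}[Lower bound for distances, envelopes and proximity operators]\label{t:low}
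There is an absolute constant $c>0$ with the following property. Let $0<\lambda\le1/2$ and $0<\delta\le c\lambda^2$. If an algorithm evaluates a distance, an envelope, or a proximity operator on $\Sl$ with error $\delta$ using at most $Q$ calls, then
\[
Q+1\ge c\lambda^7\exp(c\lambda^4n).
\]
\end{theorem}
\begin{proof}
For $f\in\mathcal F$, let $S:=S_{fe}$ and let $h$ be the representative supplied by Definition~\ref{d:eval}. Take $V:=\RR e$ in the case of a distance, and $V:=X$ in the other two cases. For $u\in X$, put $y:=S^{-1}u$, $\ell:=\|u-y\|$, and
\[
g_f(u):=\inf_{x\in u+V}\Big(\frac12\|x-u\|^2+\D^h(x,y)\Big).
\]

We first verify \eqref{e:sur}. The function
\[
g_f(u)+\frac32\|u\|^2=\inf_{x-u\in V}\Big(h(x,u)+\frac12\|x-2u\|^2\Big)
\]
is a marginal of a convex function, so it is convex. The pair $(u,y)$ has coordinates $(u,0)$ in \eqref{e:coord}, and Lemma~\ref{l:basic}\ref{b:rho} gives $\frac43f(u)\le\ell\le4f(u)$. The point $x=y$ is admissible because $y-Sy\in\RR e$. Also, $\D^h(x,y)\ge\|x-y\|^2/16$ by Lemma~\ref{l:basic}\ref{b:low} and \ref{b:rho}. Hence
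\[
\frac{f(u)^2}{12}\le\frac{\ell^2}{18}\le g_f(u)\le\frac{\ell^2}2\le8f(u)^2.
\]

Next, we use the given algorithm to estimate $g_f(u)$. Let $\varepsilon:=\eta^2/(24\lambda^2)$, which lies between two absolute multiples of $\lambda^2$. Choose $c$ so that $\delta\le\varepsilon/2$, and let $K:=\lceil2/\varepsilon\rceil$. One call gives $y$. If $\ell=0$, we output $0$. Otherwise, set $x_t:=y+t(u-y)$. In each case, at most $K+1$ successful evaluations determine $g_f(u)$ to within $(1/K+\delta)\ell^2\le\varepsilon\ell^2$.

(a): The function $\psi(t):=\D^h(x_t,y)$ is convex and nonnegative, and $\psi(0)=0$. It is therefore nondecreasing for $t\ge0$, and
\[
g_f(u)=\inf_{0\le t\le1}\Big(\frac12(1-t)^2\ell^2+\psi(t)\Big).
\]
Rounding $t$ down to a multiple of $1/K$ raises the objective by at most $\ell^2/K$. The minimum over these multiples is at most $\ell^2/2$. Relative errors of size $\delta$ in $\psi$ thus change it by at most $\delta\ell^2$.

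(b): Here $g_f(u)=\benv^h_{1,\theta_u}(y)$, so one evaluation suffices.

(c): The function $E(x):=\benv^h_{1,\theta_x}(y)$ is the Moreau envelope of the proper lower semicontinuous convex function $\D^h(\cdot,y)$. Its gradient $\nabla E(x)=x-\bprox^h_{1,\theta_x}(y)$ is $1$-Lipschitz, and $E(y)=0$. Thus
\[
g_f(u)=E(u)=\int_0^1\big\langle x_t-\bprox^h_{1,\theta_{x_t}}(y),\,u-y\big\rangle\,dt.
\]
The integrand is $\ell^2$-Lipschitz, and each evaluation gives its value to within $\delta\ell^2$. We use a Riemann sum with $K$ terms.

Replace each scalar estimate above by the median of $O(\log(K/\varepsilon))$ independent repetitions. Then all estimates succeed with probability at least $1-\varepsilon$. Clip the resulting value to $[0,8\lambda^2]$. Since $\ell\le4\lambda$, its mean absolute error is at most $16\lambda^2\varepsilon+8\lambda^2\varepsilon=\eta^2$. The total number of calls is at most $C(Q+1)\lambda^{-3}$. Proposition~\ref{p:core} now gives the claim, after decreasing $c$.
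\end{proof}

The closest earlier result we know is a lower bound of Kornowski and Shamir \cite{KS22} for smoothing Lipschitz functions from an oracle, which also uses flat regions along a hidden direction. It concerns procedures that query near their input and satisfy a translation invariance condition. Proposition~\ref{p:core} makes neither assumption, and it needs only a one-sided curvature bound. This is what allows it to be applied to arbitrary representatives.

For $\lambda$ close to $1$, much cruder approximation is already expensive. We say that $Y$ approximates $D$ \emph{within the factor $\alpha$} if $D\le Y\le\alpha D$.

\begin{theorem}[Approximation within a factor]\label{t:factor}
Let $1/\sqrt2<\lambda<1$ and $1\le\alpha<\lambda^2/(1-\lambda^2)$. Replace the requirement in Definition~\ref{d:eval}(a) by approximation of $\D^h(x,y)$ within the factor $\alpha$. Then at least $\frac16\exp(\kappa n)$ calls are needed, where $\kappa>0$ depends only on $\lambda$ and $\alpha$.
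\end{theorem}
\begin{proof}
Put $t:=(1-\lambda^2)/\lambda^2\in\left]0,1\right[$ and $w:=\lambda te$. As $\alpha t<1$, we can fix $\tau\in\left]0,1\right[$ such that $\alpha(t+\tau)^2<t-2\tau-\tau^2$. Let $a$ be uniform on the unit sphere of $e^\perp$, and define
\[
N_\pm u:=\pm\lambda\big(|\scal{\Pi u}{a}|-\tau\big)_+e.
\]
Both maps vanish on $\RR e$, so $\D^h(w,-w)=G_h(0,w)$ for both operators. For $N_+$, Lemma~\ref{l:basic}\ref{b:up} with $z=(t+\tau)a$ gives $G_h(0,w)\le(t+\tau)^2$ for every $h$. For $N_-$, Lemma~\ref{l:basic}\ref{b:low} with $z=(1+\tau)a$ gives, for every $h$,
\[
G_h(0,w)\ge\lambda^2(1+t)^2-(1+\tau)^2=t-2\tau-\tau^2.
\]
The event $Y\le\alpha(t+\tau)^2$ therefore has probability at least $2/3$ for $N_+$ and at most $1/3$ for $N_-$. By \eqref{e:cap} and Remark~\ref{r:same}, runs with $T$ calls on $N_+$ and $N_-$ both coincide with the run on $N=0$, except with probability at most $2T\exp(-(n-1)\tau^2/8)$. This quantity must be at least $1/3$.
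\end{proof}

By Example~\ref{ex:res}, two calls achieve the factor $1+\lambda^2/(1-\lambda^2)$. The range of $\alpha$ in Theorem~\ref{t:factor} is thus optimal up to an additive $1$.

\section{A representative function that attains the bound}\label{s:up}

We now replace the supremum in \eqref{e:F} by an exponential average, at a scale adapted to the residual. Such averages have been used to approximate Moreau envelopes by sampling \cite{OHF23}. Here several scales are combined so that the result represents $S$ exactly.

Let $S=S_N\in\Sl$ with $\lambda\le1/2$, and let $\xi$ be a standard Gaussian vector in $X$. For $r>0$, put $s:=r/(10\lambda\sqrt n)$ and
\[
W_r:=\exp\bigg(\frac{\big(\|w-N(u+s\xi)\|+r\big)^2}{2s^2}\bigg),\qquad
G_r(u,w):=2s^2\log\EE W_r-2r^2.
\]
Define $\widehat h$ by
\begin{equation}\label{e:hhat}
\widehat h(u+w,u-w):=\|u\|^2-\|w\|^2+\sup_{j\in\mathbb Z}G_{2^j}(u,w).
\end{equation}

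\begin{proposition}\label{p:hhat}
We have $\widehat h\in\HH(S)$ and $\frac85\rho^2\le G_{\widehat h}\le9\rho^2$. If $\rho>0$, the supremum in \eqref{e:hhat} is attained at some $2^j\in\left]\rho/12,9\rho\right[$.
\end{proposition}
\begin{proof}
Substitute $z=u+s\xi$ in the expectation. Up to an additive constant, $G_r(u,w)+\|u\|^2-\|w\|^2$ equals
\[
2s^2\log\int_X\exp\bigg(\frac{(\|w-Nz\|+r)^2-\|w\|^2+\|u\|^2-\|u-z\|^2}{2s^2}\bigg)\,dz.
\]
The numerator is the sum of $2r\|w-Nz\|$ and an affine function of $(u,w)$. By H\"older's inequality, the displayed function is convex. So $\widehat h$ is convex.

The variable $Z:=\|w-N(u+s\xi)\|+r$ is a $\lambda s$-Lipschitz function of $\xi$. Its mean $\mu$ satisfies
\begin{equation}\label{e:mu}
|\mu-\rho-r|\le\lambda s\sqrt n=r/10.
\end{equation}
With $Y:=(Z-\mu)/(\lambda s)$ and $t:=\lambda\mu/s$, we have
\begin{equation}\label{e:W}
W_r=\exp\Big(\frac{\mu^2}{2s^2}\Big)\exp\Big(tY+\frac{\lambda^2}2Y^2\Big).
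\end{equation}
Jensen's inequality and \eqref{e:gauss} give
\begin{equation}\label{e:logW}
\mu^2\le2s^2\log\EE W_r\le\frac{\mu^2+\lambda^2s^2}{1-\lambda^2}\le\frac43\Big(\mu^2+\frac{r^2}{100}\Big).
\end{equation}
Combining this with \eqref{e:mu}, we obtain
\begin{equation}\label{e:two}
\rho^2+\frac95\rho r-\frac65r^2\ \le\ G_r(u,w)\ \le\ \frac43\rho^2+3\rho r-\frac13r^2.
\end{equation}

If $\rho=0$, the supremum over dyadic $r$ is $0$. Let $\rho>0$. The left side of \eqref{e:two} is at least $\frac85\rho^2$ on $[\rho/2,\rho]$, an interval that contains a power of $2$. The right side never exceeds $9\rho^2$, and it is less than $\frac85\rho^2$ when $r\le\rho/12$ or $r\ge9\rho$. This proves the bounds and the last assertion. Finally, $\widehat h$ is finite and convex, hence continuous, and $G_{\widehat h}$ vanishes exactly when $w=Nu$. Thus $\widehat h\in\HH(S)$.
\end{proof}

\begin{theorem}[Matching upper bound]\label{t:up}
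There is an absolute constant $C$ such that, for $0<\lambda\le1/2$ and $0<\delta<1$, a distance can be evaluated on $\Sl$ with error $\delta$ using at most
\[
C\delta^{-2}\exp(C\lambda^4n)
\]
calls. Each call asks for a value of $S$ or of its resolvent.
\end{theorem}
\begin{proof}
The classes $\Sl$ increase with $\lambda$, and $\lambda^4n\le1$ when $\lambda=n^{-1/2}$. We may therefore assume $\lambda^2n\ge1$. We evaluate $\D^{\widehat h}$.

Two calls give $u$, $w$ and $\rho$. If $\rho=0$, we output $0$. Otherwise, by Proposition~\ref{p:hhat}, it suffices to estimate $G_r(u,w)$ to within $\delta\rho^2$ for each of the at most seven powers $r$ of $2$ in $\left]\rho/12,9\rho\right[$. For such $r$, we have $s\le r/10\le\rho$, and \eqref{e:mu} gives $t\le131\lambda^2\sqrt n$. By \eqref{e:W}, the first inequality in \eqref{e:logW}, and \eqref{e:gauss},
\[
\frac{\EE W_r^2}{(\EE W_r)^2}\le\EE\exp(2tY+\lambda^2Y^2)\le\sqrt2\exp(4t^2).
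\]
Each sample of $W_r$ costs one resolvent call. By Chebyshev's inequality, the mean of $C\delta^{-2}\exp(C\lambda^4n)$ samples has relative error at most $\delta/4$ with probability at least $20/21$. In that event, the error in $G_r$ is at most $2s^2\cdot\delta/2\le\delta\rho^2$. A union bound over the seven scales finishes the proof.
\end{proof}

\begin{corollary}[The threshold for polynomial cost]\label{c:thr}
Let $(\lambda_n)$ be a sequence in $\left]0,1/2\right]$. A distance can be evaluated on the class $\mathcal S_{\lambda_n}$ in $\RR^n$, for every error $\delta$, with a number of calls polynomial in $n$ and $1/\delta$ if and only if
\[
\lambda_n=O\big((\log n/n)^{1/4}\big).
\]
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{t:up}. If the condition fails, then $\lambda_n^4n/\log n\to+\infty$ along a subsequence. There, $\lambda_n\ge n^{-1/4}$ eventually. Hence $\delta=c\lambda_n^2$ has a polynomially bounded inverse, while the bound in Theorem~\ref{t:low} is superpolynomial.
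\end{proof}

\section{Explicit operators}\label{s:exp}

One might hope that a program for $S$ gives more help than an oracle. In this section, we replace the random direction in Theorem~\ref{t:factor} by the words of an error-correcting code.

A family of maps indexed by binary strings $\phi$ is \emph{polynomial-time} if one algorithm, given $\phi$, a rational point and $j\in\mathbb N$, computes the value to within $2^{-j}$ in time polynomial in $j$ and the input length. For a family of operators, we require this of the operators, their inverses and their resolvents $(\Id+S)^{-1}$. Suppose that $(N_\phi)$ is a polynomial-time family of nonexpansive maps, and that $\lambda$ is a polynomial-time computable rational with $1/(1-\lambda)$ polynomially bounded. Then $(S_{\lambda N_\phi})$ is polynomial-time, by Banach's fixed point iteration.

\subsection{Prescribing exponentially many values}

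We use two algorithmic facts. First, projection onto a rational polyhedron given by its inequalities takes polynomial time \cite{KTK80}. Second, given $M$ distinct points of $\mathbb F_q^2$, all polynomials of degree less than $d$ whose graphs contain more than $2\sqrt{dM}$ of these points can be listed in time polynomial in $q$ and $d$ \cite{Sud97,GS99}.

Let $d$, $k$ and $1/\tau\ge2$ be positive integers, and let $q$ be the least power of $4$ exceeding $256d\tau^{-6}$. Take $X:=\RR^{\mathbb F_q\times\mathbb F_q}\oplus\RR^k$. We read $p\in\{0,1\}^d$ as the coefficient list of a polynomial over $\mathbb F_q$. Let $a_p$, in the first summand of $X$, be $q^{-1/2}$ times the indicator vector of its graph. Then
\begin{equation}\label{e:code}
\|a_p\|=1\qquad\text{and}\qquad0\le\scal{a_p}{a_{p'}}\le d/q\le\tau^2\quad(p\ne p').
\end{equation}

\begin{lemma}\label{l:code}
Let $I\subseteq\{0,1\}^d$. Let $(c_p)_{p\in I}$ be rational vectors in the summand $\RR^k$, with $\|c_p\|\ge1$ and $\scal{c_p}{c_{p'}}\ge0$ for all $p,p'\in I$. There is a nonexpansive map $N\colon X\to X$ that vanishes on $\RR^k$ and satisfies
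\begin{equation}\label{e:values}
N(\pm ta_p)=\frac{2(t-\tau)}{1+\tau^2+\|c_p\|^2}\,c_p\qquad(p\in I,\ \tau\le t\le1).
\end{equation}
Suppose that the data depend on $\phi$, that $d$, $k$ and $1/\tau$ are polynomially bounded, and that these integers, membership in $I$, and $c_p$ are computable in polynomial time. Then the maps $N$ form a polynomial-time family.
\end{lemma}
\begin{proof}
Let $Z$ be the set of vectors $(\pm a_p,c_p,\tau)\in X\times X\times\RR$ with $p\in I$. By \eqref{e:code} and the assumptions on $c_p$, any two of them have a nonnegative inner product. Let $P$ be the projector onto the polyhedron
\[
\{\zeta:\scal{\zeta}{z}\le\tau\text{ for all }z\in Z\}.
\]
For $\|u\|\le1$, let $Nu$ be the middle component of $(\Id-2P)(u,0,0)$. Extend $N$ to $X$ by first projecting onto the unit ball. Since $\Id-2P$ is nonexpansive, so is $N$.

Let $\|u\|\le1$, and let $Z_u\subseteq Z$ index the inequalities violated by $(u,0,0)$. The projection of this point onto the polyhedron defined by $Z_u$ alone has the form
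\[
(u,0,0)-\sum_{z\in Z_u}\mu_zz\qquad\text{with all }\mu_z\ge0.
\]
The inner products in $Z$ are nonnegative, so this point also satisfies the remaining inequalities. It therefore equals $P(u,0,0)$. For $u\in\RR^k$ and for $u=\pm\tau a_p$, the set $Z_u$ is empty, and $Nu=0$. For $u=\pm ta_p$ with $\tau<t\le1$, it consists of the single vector $z=(\pm a_p,c_p,\tau)$, and $\mu_z=(t-\tau)/\|z\|^2$. This gives \eqref{e:values}.

For the running time, nonexpansiveness lets us assume that $u$ is a rational point of the unit ball. It suffices to list $Z_u$. Let $H\subseteq\mathbb F_q^2$ index the coordinates of $u$ of modulus at least $\tau/(2\sqrt q)$, so that $|H|\le4q/\tau^2$. Suppose that $|\scal{u}{a_p}|>\tau$ and that the graph of $p$ has $\ell$ points in $H$. The Cauchy--Schwarz inequality gives $\tau<\tau/2+\sqrt{\ell/q}$. By the choice of $q$,
\[
\ell>\tau^2q/4>2\sqrt{d|H|}.
\]
We can thus list all candidates $p$ in polynomial time and test each of them.
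\end{proof}

\subsection{Computational hardness}

Two disjoint languages are \emph{P-separable} if some language in $\mathsf P$ contains the first and misses the second; see \cite{GS88}.

\begin{theorem}[Every distance is hard]\label{t:NP}
Let $\lambda\in\left]1/\sqrt2,1\right[$ be rational, let $1\le\alpha<\lambda^2/(1-\lambda^2)$, and let $L_0,L_1\in\mathsf{NP}$ be disjoint. There is a polynomial-time family of operators $S_\phi\in\Sl$ with the following property. If, for some choice of $h_\phi\in\HH(S_\phi)$, the values $\D^{h_\phi}(x,y)$ at rational points can be approximated within the factor $\alpha$ in polynomial time, then $L_0$ and $L_1$ are P-separable.
\end{theorem}
\begin{proof}
Put $t:=(1-\lambda^2)/\lambda^2$ and $\beta:=2/(2+\tau^2)$. Fix $\tau$, the reciprocal of an integer, so small that $t+\tau\le1$ and
\begin{equation}\label{e:sep}
\alpha(t+\tau)^2<\lambda^2\beta^2(t+1-\tau)^2-1.
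\end{equation}
This is possible because the two sides tend to $\alpha t^2$ and $t$ as $\tau\downarrow0$.

Given $\phi$, let $I$ consist of the strings formed by a bit $i$ followed by a certificate for $\phi\in L_i$, padded to a common polynomial length $d$. Take $k=1$, let $e$ be the standard unit vector of the summand $\RR^k$, and put $c_p:=(-1)^ie$. As $L_0\cap L_1=\varnothing$, at most one sign occurs, so Lemma~\ref{l:code} applies. Let $S_\phi:=S_{\lambda N}$ and $w:=\lambda\beta te$.

For each $h\in\HH(S_\phi)$, we have $\D^h(w,-w)=G_h(0,w)$, since $N$ vanishes on $\RR e$. If $\phi\in L_0$, choose $p\in I$ and apply Lemma~\ref{l:basic}\ref{b:up} with $z=(t+\tau)a_p$. This gives $G_h(0,w)\le(t+\tau)^2$. If $\phi\in L_1$, Lemma~\ref{l:basic}\ref{b:low} with $z=a_p$ shows that $G_h(0,w)$ is at least the right side of \eqref{e:sep}. Comparing the approximate value with a fixed rational between the two sides of \eqref{e:sep} separates the languages.
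\end{proof}

\begin{example}[Factoring]
Let $L_0$ consist of the pairs of integers $(M,j)$ such that $M\ge2$ has a prime factor at most $j$, and let $L_1$ be its complement. Both languages are in $\mathsf{NP}$. For the resulting operators, a polynomial-time approximation of any choice of GBDs would factor integers in polynomial time, by bisection on $j$. More generally, if every polynomial-time family in $\Sl$ admitted such an approximation, then $\mathsf P=\mathsf{NP}\cap\mathsf{coNP}$.
\end{example}

\subsection{Semidefinite descriptions}

A set has a \emph{semidefinite lift of size $r$} if it is an affine image of an affine slice of the cone of positive semidefinite $r\times r$ matrices. The \emph{psd rank} of a matrix $(M_{ij})$ is the least $r$ for which $M_{ij}=\operatorname{tr}(A_iB_j)$ with positive semidefinite $r\times r$ matrices $A_i$ and $B_j$. We need two known facts.

The first is the factorization argument of \cite{GPT13}. If $K$ has a lift of size $r$, if $w_i\in K$, and if the affine functions $\ell_j$ are nonnegative on $K$, then $(\ell_j(w_i))$ has psd rank at most $r+1$. Indeed, after passing to the smallest face of the cone that contains the slice, semidefinite duality expresses each $\ell_j$ on the slice as $\operatorname{tr}(\,\cdot\,B_j)+\beta_j$, with $B_j\succeq0$ and $\beta_j\ge0$.

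The second is that, for each odd $m\ge3$, there is $\kappa_m>0$ such that the matrix
\begin{equation}\label{e:LRS}
\Big(\Big(\sum_{i\in J}\xi_i\Big)^2-\frac12\Big)_{\xi\in\{-1,1\}^l,\ J\subseteq\{1,\dots,l\},\ |J|=m}
\end{equation}
has psd rank at least $\kappa_m(l/\log l)^{(m-1)/4}$ for all $l\ge2m$. This follows from the theorem of Lee, Raghavendra and Steurer \cite[Theorem~1.8]{LRS15}, which gives the exponent $D/4$ for the analogous matrix of any nonnegative function on $\{-1,1\}^m$ of sum-of-squares degree $D+2$. Our function has such degree at least $m+1$. Indeed, Grigoriev \cite{Gri01} constructed a linear functional that equals $1$ at $1$, vanishes at $(\sum_{i\le m}\xi_i)^2$, and is nonnegative on squares of polynomials of degree at most $(m-1)/2$.

\begin{theorem}[No small semidefinite description]\label{t:SDP}
For $l\ge3$, given in unary, put $\tau:=1/(56l^2)$. There is a polynomial-time family of operators $S_l\in\mathcal S_{1-\tau}$, in dimension polynomial in $l$, with the following property. Let $h_l\in\HH(S_l)$, and let $\tilde h_l$ satisfy $h_l-\tau\le\tilde h_l\le h_l+\tau$ on the product of the two unit balls. If the epigraph of $\tilde h_l$ has a semidefinite lift of size $r_l$, then $r_l$ grows faster than every power of $l$.
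\end{theorem}
\begin{proof}
We apply Lemma~\ref{l:code} with $d=l+1$ and $\RR^k=\RR^{l\times l}\times\RR$. The set $I$ encodes the vectors $\xi\in\{-1,1\}^l$ and the subsets $J\subseteq\{1,\dots,l\}$ of odd cardinality. Put
\[
c_\xi:=\big(\xi\xi^\top/l,\ 0\big),\qquad
c_J:=\nu_J\big(\mathbf 1_J\mathbf 1_J^\top-\Id/l,\ 1\big),
\]
where the rational $\nu_J>0$ is computed so that $1\le\|c_J\|^2\le1+\tau$. Then $\|c_\xi\|=1$ and $\nu_J\ge1/(2l)$. Clearly $\scal{c_\xi}{c_{\xi'}}\ge0$. Moreover,
\begin{align*}
\scal{c_\xi}{c_J}&=\frac{\nu_J}l\Big(\Big(\sum_{i\in J}\xi_i\Big)^2-1\Big)\ge0,\\
\scal{c_J}{c_{J'}}&=\nu_J\nu_{J'}\Big(|J\cap J'|^2+1-\frac{|J|+|J'|-1}l\Big)\ge0,
\end{align*}
because $|J|$ is odd and $|J|+|J'|\le l+|J\cap J'|$. Let $S_l:=S_{(1-\tau)N}$. By \eqref{e:values},
\[
w_p:=(1-\tau)N(\pm a_p)=\beta_pc_p\qquad\text{with}\qquad\beta_p\ge1-3\tau,
\]
and $\beta_\xi$ does not depend on $\xi$. Since $N$ is nonexpansive and $N0=0$, we have $1-6\tau\le\|w_p\|^2\le1$.

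By \eqref{e:G}, $h_l(w,-w)=G_{h_l}(0,w)-\|w\|^2$. Lemma~\ref{l:basic}\ref{b:up} and \ref{b:low} therefore give
\[
h_l(w_p,-w_p)\le6\tau\qquad\text{and}\qquad h_l(w,-w)\ge-2\scal{w}{w_p}-6\tau\quad(w\in X).
\]
Consider
\[
K:=\{w:\|w\|\le1,\ \tilde h_l(w,-w)\le7\tau\}.
\]
This set contains every $w_\xi$, and $\scal{w}{w_J}\ge-7\tau$ for all $w\in K$. It has a lift of size $r_l+n+1$, because the unit ball has one of size $n+1$.

Put $\omega_J:=\beta_\xi\beta_J\nu_J/l$. Then $\omega_J\ge1/(4l^2)=14\tau$, so the affine function
\[
\ell_J(w):=\frac{\scal{w}{w_J}}{\omega_J}+\frac12
\]
is nonnegative on $K$. Its value at $w_\xi$ is $(\sum_{i\in J}\xi_i)^2-1/2$. Hence the matrix \eqref{e:LRS} has psd rank at most $r_l+n+2$, for every odd $m$ with $3\le m\le l/2$. As $n$ is polynomial in $l$ and $m$ is arbitrary, the conclusion follows.
\end{proof}

A conic representation of a monotone field in the sense of \cite{JN22} is, in essence, a lift of the epigraph of a representative function. Theorem~\ref{t:SDP} shows, without any complexity assumption, that semidefinite representations of polynomial size do not cover all polynomial-time monotone operators, even approximately.

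\section{Conclusion}\label{s:con}

Representing a monotone operator by a convex function can be exponentially harder than solving inclusions that involve it. Theorems~\ref{t:low} and~\ref{t:up} identify the exponent as $\lambda^4n$, up to absolute constants that we have not tried to optimize. Theorems~\ref{t:NP} and~\ref{t:SDP} show that the difficulty persists for explicitly given operators.

For the questions raised in \cite{BDL21b}, this means that no general construction of GBDs shares the dimension-free cost of the Bregman distance in Example~\ref{ex:Bregman}, even for small Lipschitz perturbations of the identity. These are worst-case results. They leave room for advantages that come from the structure of a particular operator, and below the threshold of Corollary~\ref{c:thr} the representative \eqref{e:hhat} needs no such structure.

We leave two problems open. One is whether Theorem~\ref{t:NP} has an analogue for $\lambda\le1/\sqrt2$, at the accuracy of Theorem~\ref{t:low}. The other is to find the exact approximation factor attainable on $\Sl$ with subexponentially many calls.

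\end{document}
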